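\documentclass[a4paper,reqno]{amsart}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\calS}{{\mathcal S}}
\newcommand{\calM}{{\mathcal M}}
\newcommand{\calC}{{\mathcal C}}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title[A short proof of the Folk Theorem for $G$-games]
{A short proof of the Folk Theorem for repeated $G$-games with minimal information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short, self-contained proof of the Folk Theorem of Cerqueti and
De Santis. The game is repeated forever without discounting, and each coalition moves on
its own finite connected graph of strategies and observes only its own play. For every
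mixed equilibrium of the one-shot game and every starting profile, there are independent
Markov chains which form an equilibrium of the repeated game and whose joint empirical
distribution converges almost surely to the mixed equilibrium. Our chains make excursions
on a spanning tree, and one second moment bound suffices for their analysis. Together with
a mixing estimate, the same bound also handles the original Metropolis-type chains.
\medskip
\newline
\emph{Keywords:} Repeated games; Folk Theorem; Spanning trees; Nonhomogeneous Markov
chains.
\newline
\emph{AMS MSC 2020:} 91A20, 91A43, 60J10, 60F15.
\end{abstract}

\maketitle

\section{Introduction}

We consider the repeated $G$-games of Cerqueti and De Santis \cite{CD18}. In such a game
the strategies of each coalition are the vertices of a finite connected graph, and between
two stages a coalition can cross at most one edge. Payoffs are long-run averages, and no
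coalition sees what the others do. The Folk Theorem of \cite[Corollary 1]{CD18} turns each
mixed equilibrium of the one-shot game into an equilibrium of the repeated game made of
independent Markov chains. By \cite[Theorem 4]{CD18}, these chains almost surely play every
profile with the frequency prescribed by the mixed equilibrium.

The obstacle is that the support of a mixed strategy may be disconnected in the graph. A
coalition must then pass infinitely often through strategies which should have frequency
zero. The solution in \cite{CD18} is to perturb the target distribution and to run
Metropolis-type chains while the perturbation slowly vanishes. The proof combines a bound on
Dobrushin's coefficient, a maximal coupling with independent variables and large deviation
estimates, followed by a further argument for products of chains. The same proof is given in
\cite{CD19}. See also the journal article \cite{CD22} on this sampling problem; our
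comparisons and numbering refer to the two arXiv texts.

We let each coalition travel directly to where it wants to be. It starts from the root of a
spanning tree, walks to a vertex drawn from its mixed strategy, waits, and is back at the
root when the time is the next perfect square. Since paths in a tree are unique, this
process is a Markov chain. Different excursions are independent, and while the coalitions
wait the profile has \emph{exactly} the target distribution. Thus no perturbation, mixing
estimate, coupling or large deviation bound is needed, and several coalitions are no harder
than one.

Related ideas appear elsewhere. For a single controller, Mannor and Tsitsiklis \cite{MT}
show that in a weakly communicating Markov decision process every feasible vector of
state-action frequencies is the limit of the empirical frequencies under some policy; see
also \cite{KV}. Games in which each player controls and observes only her own chain are
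studied in \cite{AABDEM}. Holding a randomly drawn action for a whole block of stages is a
familiar device in the presence of switching costs (see e.g.\ \cite{RSC}), and sampling by
descending a tree is standard. Our law of large numbers is Rajchman's classical subsequence
argument (see \cite[Section 5.1]{Chung}). We combine these elementary devices, but no result
of the cited works is used in the proofs.

The paper flows as follows. Section \ref{sec:def} fixes the notation. Section
\ref{sec:main} has two subsections. In the first one we construct the chains and prove a law
of large numbers for test functions which may change with time (Theorem \ref{thm:tree}). We
then prove the same law for the original chains (Theorem \ref{thm:metro}). This recovers
Theorems 2 and 4 of \cite{CD18} for the very chains considered there, but it is not needed
for the Folk Theorem.

In the second subsection we view a deviation as a sequence of test functions, and the Folk
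Theorem follows at once (Corollary \ref{cor:folk}). Deviations turn out to be unprofitable
almost surely, and not only in expectation. This step replaces \cite[Theorem 6]{CD18}, which
derives the equilibrium property from the empirical frequencies alone and is false in that
generality (Example \ref{ex}). Section \ref{sec:concl} concludes.

\section{Definition of a $G$-game and of its mixed equilibria}\label{sec:def}

The model is that of \cite{CD18}. The players are partitioned into coalitions
$\calC=\{C_1,\ldots,C_r\}$, and we write the index $h$ in place of $C_h$. Coalition $h$ has
a finite set of strategies $\calS_h$ and a payoff $\Pi_h:\calS\to\R$, where
$\calS=\prod_{h=1}^r\calS_h$. We put $N_h=|\calS_h|$, $N=|\calS|$ and $\N=\{0,1,\ldots\}$.
The profile obtained from $s\in\calS$ by replacing its $h$-th component with $y\in\calS_h$
is denoted by $(y,s_{-h})$.

In a \emph{$G$-game} the profiles are the vertices of a graph $G$. Two vertices of a graph
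are \emph{adjacent} if they are equal or joined by an edge. Repeated $G$-games are defined
in \cite{CD18} when $G$ is connected and \emph{$\calC$-decomposable}, and we assume this
throughout. Decomposability means that there are graphs $G_h$ on $\calS_h$ such that $s,s'$
are adjacent in $G$ exactly when $s_h,s'_h$ are adjacent in $G_h$ for every $h$. A walk in
$G$ projects to a walk in $G_h$, so each $G_h$ is connected. For $r=1$, any finite connected
graph is allowed.

For a distribution $\mu$ on $\calS$ we write $\E_\mu(f)=\sum_{s}f(s)\mu(s)$.

\begin{definition}
A product distribution $\Lambda=\prod_{h=1}^r\Lambda_h$ on $\calS$ is a \emph{mixed
$\calC$-equilibrium}, written $\Lambda\in\calM_\calC$, if
\begin{equation}\label{nash}
\sum_{s\in\calS}\Pi_h(y,s_{-h})\Lambda(s)\le\E_\Lambda(\Pi_h),
\qquad h=1,\ldots,r,\quad y\in\calS_h.
\end{equation}
\end{definition}

By linearity, allowing mixed deviations in \eqref{nash} gives the same notion.

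\section{Markov chains on graphs and repeated $G$-games}\label{sec:main}

\subsection{Markov chains on graphs}

A process is \emph{consistent} with a graph if its consecutive values are almost surely
adjacent. As in \cite{CD18}, Markov chains need not be homogeneous. The property we aim at
is the following.

\begin{definition}
A process $X=(X(t):t\in\N)$ on $\calS$ \emph{tracks} a distribution $\mu$ if, for every
deterministic and uniformly bounded sequence of functions $f_m:\calS\to\R$,
\begin{equation}\label{track}
\lim_{t\to\infty}\frac1t\sum_{m=0}^{t-1}\big[f_m(X(m))-\E_\mu(f_m)\big]=0\qquad a.s.
\end{equation}
\end{definition}

The null set may depend on the sequence. By an affine change, it is enough to check
\eqref{track} when $0\le f_m\le1$. Taking every $f_m$ to be the indicator of $s$ gives
\begin{equation}\label{freq}
\lim_{t\to\infty}\frac1t\sum_{m=0}^{t-1}\mathbf 1_{\{X(m)=s\}}=\mu(s),
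\qquad s\in\calS,\qquad a.s.
\end{equation}

Below, constants in $O(\cdot)$ do not depend on time.

\begin{lemma}\label{lem}
Let $(\xi_m:m\in\N)$ be random variables with $|\xi_m|\le1$. Suppose that, as $t\to\infty$,
all but $O(t^{7/4})$ of the pairs $l\le m<t$ satisfy $\E(\xi_l\xi_m)\le1/t$. Then
$A_t=\frac1t\sum_{m<t}\xi_m$ tends to $0$ almost surely.
\end{lemma}

\begin{proof}
Expanding the square gives $\E(A_t^2)=O(t^{-1/4})$. Hence $\sum_{j\ge1}A_{j^5}^2$ has finite
expectation, and $A_{j^5}\to0$ almost surely. For $j^5\le t<(j+1)^5$ one has
$|A_t|\le|A_{j^5}|+((j+1)^5-j^5)/j^5$, and the last term tends to $0$.
\end{proof}

We now construct the chains. Fix a product distribution $\mu=\prod_h\mu_h$ and initial
distributions $\lambda_h$ on $\calS_h$. Choose a rooted spanning tree of each $G_h$. For
$z\in\calS_h$ and $j\in\N$, let $z|j$ be the vertex reached by walking $j$ steps in the tree
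from the root towards $z$, stopping at $z$ if it is reached earlier. Then $z|0$ is the root,
$z|j=z$ for $j\ge N$, the vertices $z|j$ and $z|(j+1)$ are adjacent, and
\begin{equation}\label{prefix}
(z|j)|i=z|i,\qquad i\le j.
\end{equation}
Take mutually independent random variables $W_h$ with law $\lambda_h$ and $Z_{h,k}$ with law
$\mu_h$, for $h=1,\ldots,r$ and $k\ge N$. Let $d(t)$ be the distance from $t$ to the nearest
perfect square, and set
\begin{equation}\label{chain}
X_h(t)=
\begin{cases}
W_h\,|\,(N^2-t), & \text{if } 0\le t\le N^2;\\
Z_{h,k}\,|\,d(t), & \text{if } k^2\le t\le(k+1)^2,\ k\ge N.
\end{cases}
\end{equation}
Where two of these time intervals meet, both formulas give the root.

\begin{theorem}\label{thm:tree}
The processes $X_1,\ldots,X_r$ in \eqref{chain} are independent Markov chains, consistent
with $G_1,\ldots,G_r$ and with initial distributions $\lambda_1,\ldots,\lambda_r$. The
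process $X=(X_1,\ldots,X_r)$ tracks $\mu$. In particular, it satisfies \eqref{freq}.
\end{theorem}

\begin{proof}
Independence is clear, and $X_h(0)=W_h$. Consistency holds because the index after the bar
in \eqref{chain} changes by at most one at each step.

We check the Markov property at time $t$. If $t<N^2$ or $d(t+1)\le d(t)$, then $X_h(t+1)$ is
a function of $X_h(t)$, by \eqref{prefix}. Otherwise $k^2\le t<k^2+k$ for some $k\ge N$, and
$d$ increases on $[k^2,t]$. In this case the values of $X_h$ on $[k^2,t]$ are functions of
$X_h(t)$, again by \eqref{prefix}. The values before time $k^2$ are jointly independent of
$Z_{h,k}$, hence of the pair $(X_h(t),X_h(t+1))$. In both cases the law of $X_h(t+1)$ given
the whole past depends only on $t$ and $X_h(t)$.

Now let $0\le f_m\le1$ and $\xi_m=f_m(X(m))-\E_\mu(f_m)$. Consider $l\le m<t$ with
$$
m\ge N^2,\qquad d(m)\ge N,\qquad m-l>2\sqrt t,
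$$
and put $k=\lfloor\sqrt m\rfloor$. Then $X(m)=(Z_{1,k},\ldots,Z_{r,k})$ has law $\mu$. It is
independent of $X(l)$, since $l<m-2k\le k^2$. Therefore $\E(\xi_l\xi_m)=0$. The first two
conditions exclude $O(\sqrt t)$ values of $m$, and the third excludes $O(\sqrt t)$ values of
$l$ for each $m$. So only $O(t^{3/2})$ pairs are excluded, and Lemma \ref{lem} gives
\eqref{track}.
\end{proof}

\begin{rem}\label{rem:rule}
The transition rule is explicit and does not depend on $\lambda_h$. Let $M(x)$ be the
$\mu_h$-mass of the subtree rooted at $x$. At time $k^2+j$, with $k\ge N$ and $0\le j<k$, a
chain at a vertex $x$ of depth $j$ with $M(x)>0$ moves to each child $y$ with probability
$M(y)/M(x)$, and stays with the remaining probability. At any other vertex it stays. At all
other times $t$ it moves from $x$ to its parent if the depth of $x$ exceeds the index after
the bar in \eqref{chain} at time $t+1$, and stays otherwise.
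\end{rem}

The reader interested only in the Folk Theorem may now go to Subsection \ref{sub:games}. In
the rest of this subsection we apply Lemma \ref{lem} to the chains of \cite{CD18}, whose
definition we recall.

Suppose $N_h\ge2$; if $N_h=1$, the $h$-th chain is constant. For $k\ge2$ let
$\mu_{h,k}=(1-\frac1k)\mu_h+\frac1k\eta_{h,k}$, where $\eta_{h,k}$ is uniform on
$\{x:\mu_h(x)<1/k\}$, or equals $\mu_h$ if this set is empty. Then $\mu_{h,k}(x)\ge1/(Nk)$
for all $x$. The stochastic matrix $P_{h,k}$ vanishes on nonadjacent pairs, and on the edges
of $G_h$ it is
$$
P_{h,k}(x,y)=p_{h,k}\max\{1,\ \mu_{h,k}(y)/\mu_{h,k}(x)\},
$$
where $p_{h,k}$ is the largest number leaving all diagonal entries at least $1/2$. Since
$\mu_{h,k}(x)P_{h,k}(x,y)$ is symmetric, $\mu_{h,k}$ is invariant for $P_{h,k}$. Each
maximum above is at most $Nk$, so
\begin{equation}\label{entries}
P_{h,k}(x,x)\ge\frac12,\qquad P_{h,k}(x,y)\ge\frac1{2N^2k}\quad\text{for every edge }\{x,y\}.
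\end{equation}
Fix $k_0\ge2$, $c>0$ and, for each $h$, switching times $t^{(h)}_k\in\N$ with
\begin{equation}\label{gaps}
t^{(h)}_{k+1}-t^{(h)}_k\ge c\,k^{5N-1},\qquad k\ge k_0.
\end{equation}
For instance, one can take $t^{(h)}_k=k^{5N}$.

\begin{theorem}\label{thm:metro}
Let $X_1,\ldots,X_r$ be independent Markov chains consistent with $G_1,\ldots,G_r$, with
arbitrary initial distributions. Suppose that $X_h$ has transition matrix $P_{h,k}$ at the
times in $[t^{(h)}_k,t^{(h)}_{k+1})$, for all $k\ge k_0$. Then $X=(X_1,\ldots,X_r)$ tracks
$\mu$. In particular, it satisfies \eqref{freq}.
\end{theorem}

\begin{proof}
For $m\ge m_0=\max_ht^{(h)}_{k_0}$, let $k_h(m)$ be the index used by $X_h$ at time $m$. The
transition matrix $Q_m=\bigotimes_hP_{h,k_h(m)}$ of $X$ has invariant distribution
$\nu_m=\prod_h\mu_{h,k_h(m)}$, and $\nu_m\to\mu$. Given $0\le f_m\le1$, it is thus enough to
apply Lemma \ref{lem} to $\xi_m=f_m(X(m))-\E_{\nu_m}(f_m)$, with $\xi_m=0$ for $m<m_0$.

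Let $m_0\le m<t$. Summing \eqref{gaps} gives $k_h(m)=O(t^{1/(5N)})$. In particular, there
are $O(t^{1/5})$ switching times before $t$. In $N$ steps the $h$-th component can reach any
vertex by crossing at most $N_h-1$ edges and otherwise standing still. As
$\sum_h(N_h-1)\le N$, it follows from \eqref{entries} that all entries of $Q_m^N$ are at
least $\varepsilon=bt^{-1/5}$, for a constant $b\in(0,1)$.

We use Doeblin's classical decomposition. Let $U$ be the matrix with all rows equal to
$\nu_m$. Then $Q_m^N=\varepsilon U+(1-\varepsilon)R$, where $R$ is stochastic and $RU=UR=U$.
Hence
\begin{equation}\label{doeblin}
Q_m^{Nj}-U=(1-\varepsilon)^j(R^j-U),\qquad j\ge1.
\end{equation}
Take $j=\lceil\sqrt t\,\rceil$. Suppose that $\max\{l,m_0\}\le m-Nj$ and that no switching
time lies in $(m-Nj,m]$. Conditioning on the path up to time $m-Nj$ and using
\eqref{doeblin}, we get
$$
|\E(\xi_l\xi_m)|\le(1-\varepsilon)^j\le\exp(-bt^{3/10})\le1/t
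$$
for large $t$. The other pairs $l\le m<t$ number
$O(t\cdot\sqrt t\cdot t^{1/5})=O(t^{17/10})$, so Lemma \ref{lem} applies.
\end{proof}

\subsection{Repeated $G$-games}\label{sub:games}

The game is now played at all times $t\in\N$. Information is \emph{minimal}: a coalition
knows only the time and its own past strategies, and it randomizes privately. Its play is
therefore a process consistent with $G_h$, and the processes of different coalitions are
independent. Any Markov chain consistent with $G_h$ can be played in this way. The initial
strategies are either chosen by the coalitions, case $(P_0)$, or assigned by a referee, case
$(R_0)$. The next notion is \cite[Definition 7]{CD18}.

\begin{definition}
Let $X_1,\ldots,X_r$ be independent processes consistent with $G_1,\ldots,G_r$. Then
$X=(X_1,\ldots,X_r)$ is a \emph{$\calC$-equilibrium for the repeated $G$-game} if
\begin{equation}\label{equil}
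\E\Big(\liminf_{t\to\infty}\frac1t\sum_{m=0}^{t-1}\Pi_h(Y(m),X_{-h}(m))\Big)
\le
\E\Big(\liminf_{t\to\infty}\frac1t\sum_{m=0}^{t-1}\Pi_h(X(m))\Big)
\end{equation}
for every $h$ and every process $Y$ consistent with $G_h$ and independent of $X_{-h}$.
\end{definition}

\begin{theorem}\label{thm:game}
Suppose that $X$ tracks $\Lambda\in\calM_\calC$. For every $h$ and every process $Y$ on
$\calS_h$ independent of $X_{-h}$, almost surely
\begin{equation}\label{as}
\limsup_{t\to\infty}\frac1t\sum_{m=0}^{t-1}\Pi_h(Y(m),X_{-h}(m))
\le\E_\Lambda(\Pi_h)
=\lim_{t\to\infty}\frac1t\sum_{m=0}^{t-1}\Pi_h(X(m)).
\end{equation}
\end{theorem}

\begin{proof}
The equality is \eqref{track} with $f_m=\Pi_h$. The inequality involves only $Y$ and
$X_{-h}$, which are independent. By Fubini's theorem it suffices to prove it when $Y$ is a
deterministic sequence $(y_m)$. In that case apply \eqref{track} to
$f_m(s)=\Pi_h(y_m,s_{-h})$, and note that $\E_\Lambda(f_m)\le\E_\Lambda(\Pi_h)$ by
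\eqref{nash}.
\end{proof}

In \cite[Theorem 6]{CD18}, inequality \eqref{equil} is asserted for all independent,
consistent Markov chains satisfying \eqref{freq} with $\mu\in\calM_\calC$. The next example
shows that this hypothesis is too weak, which is why we work with \eqref{track}.

\begin{example}\label{ex}
Let $r=2$, $\calS_1=\calS_2=\{-1,1\}$ and $\Pi_1(s)=-\Pi_2(s)=s_1s_2$, and let $G$ be
complete. The uniform distribution $\mu$ is a mixed $\calC$-equilibrium with payoffs $0$.
Let the $X_1(m)$ be independent fair signs, and let $X_2(m)=(-1)^m$. These are independent
Markov chains, and \eqref{freq} follows from the strong law of large numbers along even and
odd times. However, the first coalition earns $1$ at every stage by playing the
deterministic sequence $Y(m)=(-1)^m$.
\end{example}

We arrive at the Folk Theorem.

\begin{corollary}\label{cor:folk}
Consider an infinitely repeated $G$-game with $G$ finite, connected and
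$\calC$-decomposable, with minimal information and with initial strategies of type $(P_0)$
or $(R_0)$. For every $\Lambda\in\calM_\calC$ there are independent Markov chains
$X_1,\ldots,X_r$, consistent with $G_1,\ldots,G_r$ and having any prescribed initial
distributions, which form a $\calC$-equilibrium for the repeated $G$-game. Their joint
empirical distribution converges almost surely to $\Lambda$, and they satisfy \eqref{as}.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:tree} with $\mu=\Lambda$. In case $(R_0)$, let $\lambda_h$ be the
point mass at the assigned strategy. Theorem \ref{thm:game} gives \eqref{as}, and taking
expectations gives \eqref{equil}.
\end{proof}

With Theorem \ref{thm:metro} in place of Theorem \ref{thm:tree}, the same proof shows that
the chains of \cite{CD18} have all these properties too. So the conclusion of
\cite[Theorem 6]{CD18} is true for the chains to which it is applied there.

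\section{Conclusions}\label{sec:concl}

The proof of the Folk Theorem consists of formula \eqref{chain}, a count of correlated pairs
of times and Fubini's theorem. The returns to the root give independence, the uniqueness of
tree paths gives the Markov property, and the growing gaps between squares make the travel
time negligible. As in \cite{CD18}, a coalition has to remember only the time and its
current strategy.

The tree chains use the masses of subtrees (Remark \ref{rem:rule}). A coalition knows them,
since it knows its own mixed strategy, but they may be expensive to compute on a large state
space. We therefore propose these chains as equilibrium strategies, and make no claim about
their efficiency as a Monte Carlo method.

\begin{thebibliography}{9}

\bibitem{AABDEM}
E.~Altman, K.~Avrachenkov, N.~Bonneau, M.~Debbah, R.~El-Azouzi, and D.~Sadoc Menasche.
\newblock Constrained cost-coupled stochastic games with independent state processes.
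\newblock arXiv:cs/0703099, 2007.

\bibitem{CD18}
R.~Cerqueti and E.~De~Santis.
\newblock $G$-games with coalitions.
\newblock arXiv:1803.01738, 2018.

\bibitem{CD19}
R.~Cerqueti and E.~De~Santis.
\newblock Constrained Monte Carlo Markov chains on graphs.
\newblock arXiv:1907.00779, 2019.

\bibitem{CD22}
R.~Cerqueti and E.~De~Santis.
\newblock Monte Carlo Markov chains constrained on graphs for a target with disconnected
support.
\newblock {\em Electron. J. Statist.}, 16(2):4379--4397, 2022.

\bibitem{Chung}
K.~L. Chung.
\newblock {\em A Course in Probability Theory}.
\newblock Academic Press, third edition, 2001.

\bibitem{KV}
D.~Krass and O.~J. Vrieze.
\newblock Achieving target state-action frequencies in multichain average-reward Markov
decision processes.
\newblock {\em Math. Oper. Res.}, 27(3):545--566, 2002.

\bibitem{MT}
S.~Mannor and J.~N. Tsitsiklis.
\newblock On the empirical state-action frequencies in Markov decision processes under
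general policies.
\newblock {\em Math. Oper. Res.}, 30(3):545--561, 2005.

\bibitem{RSC}
C.~Rouyer, Y.~Seldin, and N.~Cesa-Bianchi.
\newblock An algorithm for stochastic and adversarial bandits with switching costs.
\newblock arXiv:2102.09864, 2021.

\end{thebibliography}

\end{document}
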